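# The Asymptotic Spike Cost of Sparse Recovery With Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spiking networks are attractive for sparse recovery (SR) because their synapses work only when a neuron fires. This paper determines how many spikes a given accuracy requires. We consider large $M\times N$ i.i.d. Gaussian dictionaries with $M/N$ fixed, i.i.d. signal entries of known bounded law, and white Gaussian noise. Up to arbitrarily small changes in $M/N$ and in the target error, the least number of spikes per neuron is the value of a stopping problem for one Brownian motion with unknown drift. Identical neurons with binary spikes and unrestricted internal computation attain this value in a number of clock ticks independent of $N$. The matching lower bound covers even centralized decoders with unlimited computation. It assumes that they see the data only through the matched filter and at most $N^{1/6}$ finite-precision products with the Gram matrix, output a combination of the vectors they multiplied, and pay for each nonzero entry of those vectors. We evaluate the cost near a threshold where Bayesian approximate message passing (AMP) stalls. Without noise, it is asymptotically $M/6$ spikes for each iteration that AMP needs.**

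***Index Terms*—Sparse recovery, spiking neural network, energy complexity, message passing, optimal stopping.**

## I. Introduction

Sparse recovery (SR) asks for a vector with few nonzero entries, given an underdetermined set of linear measurements. Iterative solvers spend most of their effort on matrix-vector products. A spiking neural network replaces these products by events: a neuron that fires sends one column of the Gram matrix to the others, and a silent neuron sends nothing. The number of spikes therefore measures the synaptic work.

Spiking sparse recovery (SSR) grew out of the locally competitive algorithm [2]. Hu et al. [3] and Shapero et al. [4] built integrate-and-fire networks for $\ell_1$ problems. Tang et al. [5] proved convergence for inhibitory networks, and Chou et al. [6] obtained convergence rates. Error bounds for trained spiking decoders appear in [7]. Each of these results concerns a particular network. Energy lower bounds for SR decoders are known in a different model, which charges for the distance that bits travel on a chip [8].

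Zhang et al. [1] made each neuron adapt to its own firing rate, so that the network targets a non-convex penalty. Their network, A-SSR, was more accurate than its convex counterpart in experiments with Gaussian dictionaries, and used about the same power. This raises the question of how far a better neuron can improve the exchange between spikes and accuracy.

For accuracy alone, the benchmark is Bayesian approximate message passing (AMP) [9], [10]. It reaches the Bayes error over a wide range of parameters [11], while convex penalties can fall strictly short [12]. It is also optimal among Lipschitz first-order methods with a fixed number of iterations [13], [14]. The bit cost of distributing AMP over several processors was optimized in [15]. Two problems remain.

- *Neuron Design:* The results of [13], [14] count iterations and treat dense and sparse updates alike. They do not say when a neuron should fire. Waiting saves spikes, but it leaves interference in the inputs of all other neurons.
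- *Fundamental Limit:* A useful lower bound must allow discontinuous firing rules, codes based on timing or silence, and running times that grow with the dimension. It should also cover conventional processors that exploit sparse updates.

This paper solves both problems for i.i.d. Gaussian dictionaries and bounded i.i.d. signals, in the access model of Section II. Theorem 1 identifies the optimal spike count with a one-neuron stopping problem, and shows that local spiking neurons match every centralized decoder in that model. Theorem 2 solves the stopping problem, with its exact constant, near a threshold of AMP.

Several ingredients are borrowed. Gaussian conditioning comes from [16], [10], and its form for Gram matrices from [17]. Orthogonalized Gaussian statistics drive the decoder of [18] and the proof in [14]. Our change of measure follows the approach of [19]. The constant $1/6$ for level-triggered sampling of Brownian motion goes back to [20], and the rearrangement method to [21], [22]. Denève [23] proposed neurons that fire when their belief departs from what they have already signalled. The new content is the exact reduction from the network to one neuron, its converse, and the resulting cost formula.

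Section II fixes the model. Section III states the reduction, and Section IV evaluates it near the threshold. The two theorems are proved in the appendices.

## II. Preliminary of SSR

### A. Signal Model

The stimulus is
$$\mathbf s=\mathbf\Phi\mathbf x+\sigma\mathbf e .\tag{1}$$
Here $\mathbf\Phi\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries, $\mathbf e$ is standard Gaussian, and $\sigma\ge0$ is fixed. The entries of $\mathbf x$ are i.i.d. copies of a non-constant random variable $X\in[-1,1]$. The three objects are independent, and $\sigma$ and the law of $X$ are known. Sparse signals correspond to laws with an atom at zero.

We write $\mathbf b=\mathbf\Phi^T\mathbf s$ for the bias currents and $\mathbf\Omega=\mathbf\Phi^T\mathbf\Phi$ for the synaptic weights.

### B. Decoders and Spiking Networks

Fix a precision exponent $p\ge1$. A *decoder* runs for $T$ ticks and receives the currents
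$$\boldsymbol\mu_0=\mathbf b+N^{-p}\boldsymbol\zeta_0,\qquad \boldsymbol\mu_t=\mathbf\Omega\mathbf f_t+N^{-p}\boldsymbol\zeta_t,\tag{2}$$
where the $\boldsymbol\zeta_t$ are independent standard Gaussian vectors. The vector $\mathbf f_t\in\mathbb Z^N$, with $\|\mathbf f_t\|_\infty\le N^p$, is any measurable function of $\boldsymbol\mu_0,\dots,\boldsymbol\mu_{t-1}$ and an independent seed $\omega$. The decoder has no other access to $\mathbf\Phi$ or $\mathbf s$. Its output $\hat{\mathbf x}$ is a real linear combination of $\mathbf f_1,\dots,\mathbf f_T$. Define
$$\text{cost}=\frac1N\sum_{t=1}^T\|\mathbf f_t\|_0,\qquad \text{error}=\frac1N\|\hat{\mathbf x}-\mathbf x\|_2^2 .$$
Any other output can be clipped, rounded and sent in one more tick, at an extra cost of at most one.

A *spiking network* is a decoder with
$$f_{t,i}=h_t(\mu_{0,i},\dots,\mu_{t-1,i},\omega_i)\in\{0,1\},$$
where the seeds $\omega_i$ are i.i.d. The number $T$, the rules $h_t$ and the readout weights do not depend on $N$. The cost is then the number of spikes per neuron.

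Synaptic filters, resets, refractory periods and the adaptation of [1] are all local operations of this kind. The firing rate is the readout with equal weights. As in [6], we keep the diagonal of $\mathbf\Omega$ in the current.

### C. Message Passing

Let $B$ be a standard Brownian motion independent of $X$, and put
$$Y_\gamma=\gamma X+B_\gamma,\qquad\gamma\ge0 .$$
Let $\eta(y,\gamma)$ and $V(y,\gamma)$ be the mean and variance of $X$ given $Y_\gamma=y$, and let $m(\gamma)=\mathbb E V(Y_\gamma,\gamma)$. Then $\partial_y\eta=V$. The function $m$ is positive and smooth on $(0,\infty)$, with $m'=-\mathbb EV^2$ [24].

For a measurement ratio $\delta$ and a target error $D>0$, define
$$\beta_\delta(\gamma)=\delta\Big(\frac1\gamma-\sigma^2\Big),\qquad \gamma_D=\frac1{\sigma^2+D/\delta},$$
so that $\beta_\delta(\gamma_D)=D$. The successive limiting errors of Bayesian AMP are $m(\gamma^{(0)}),m(\gamma^{(1)}),\dots$, where [10]
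$$\beta_\delta(\gamma^{(0)})=\mathbb EX^2,\qquad \beta_\delta(\gamma^{(t+1)})=m(\gamma^{(t)}).\tag{3}$$
Write $D_{\rm AMP}(\delta)$ for their limit. The number of iterations needed for error $D$ is
$$t_{\rm AMP}=\min\{t\ge1:m(\gamma^{(t-1)})\le D\}.$$

## III. SSR With the Fewest Spikes

### A. A One-Neuron Problem

Consider one neuron that watches $Y$ and has an independent seed. Let $\mathcal F_\gamma$ be its information at time $\gamma$. A *policy* consists of stopping times $0\le\tau_1\le\tau_2\le\cdots\le\infty$, called firings, and measurable functions $c_n(\cdot)$, called forecasts. The forecast $c_n$ is chosen using only $\mathcal F_{\tau_n}$.

The public estimate is $C_\gamma=0$ before the first firing, and $C_\gamma=c_n(\gamma)$ for $\tau_n\le\gamma<\tau_{n+1}$. Forecasts may vary with $\gamma$ because continued silence can carry information. Define
$$\Psi(\delta,D)=\inf\Big\{\mathbb E\,\#\{n:\tau_n\le\gamma_D\}\ :\ \mathbb E(X-C_\gamma)^2\le\beta_\delta(\gamma)\ \text{ for all }0<\gamma\le\gamma_D\Big\},\tag{4}$$
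with $\inf\emptyset=\infty$.

The constraint describes interference. When the public estimates have mean square error $d$, each neuron can see its own coefficient at signal-to-noise ratio $1/(\sigma^2+d/\delta)$. The population must therefore lower its public error to $\beta_\delta(\gamma)$ before its members can observe beyond time $\gamma$.

### B. The Optimal Spike Count

*Theorem 1:* Fix $\delta,D>0$ and $p\ge1$ in the model of Section II, and let $N\to\infty$ with $M/N\to\delta'\in(0,\infty)$.

(a) If $\delta'>\delta$, $D'>D$ and $R>\Psi(\delta,D)$, some spiking network has cost at most $R$ and error at most $D'$ with probability tending to one.

(b) If $\delta'<\delta$, $0<D'<D$ and $R<\Psi(\delta,D)$, then for every sequence of decoders with $T\le N^{1/6}$, the probability of cost at most $R$ and error at most $D'$ tends to zero.

*Proof:* See Appendix A. □

The function $\Psi$ is nonincreasing in both arguments, since a policy can be frozen once it reaches its target. It is therefore continuous almost everywhere, and at its continuity points it is the exact limiting cost. The theorem has two consequences.

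- *Optimality of Local Spiking:* Central control, graded messages and up to $N^{1/6}$ ticks give no asymptotic saving over identical local neurons with binary spikes.
- *Synaptic Work:* Each nonzero input to $\mathbf\Omega$ triggers $N$ synaptic operations. The optimal work in this model is thus $\Psi N^2$ to leading order.

Some limits on precision and time are necessary in (b). With exact arithmetic and $\sigma=0$, the single identity $\langle\mathbf b,\mathbf f\rangle=\langle\mathbf x,\mathbf\Omega\mathbf f\rangle$ identifies a finite-valued signal by exhaustive search. With $N$ ticks, a decoder can read all of $\mathbf\Omega$ at cost one.

### C. Attainable Accuracy

*Corollary 1:* Let $M/N\to\delta$. Every error above $D_{\rm AMP}(\delta)$ is attained by a spiking network. If $\sigma=0$, $X$ takes finitely many values, and $\delta>\max_\gamma\gamma m(\gamma)$, then every positive error is attained at a cost bounded independently of that error.

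*Proof:* Fire at each time $\gamma^{(t)}$ and announce the current posterior mean as a constant forecast. By (3) this policy is feasible, so $\Psi\le t_{\rm AMP}$. Finitely many steps of (3) depend continuously on $\delta$, so Theorem 1(a) applies with slightly smaller parameters.

For the second claim, first decrease $\delta$ slightly. Rounding $Y_\gamma/\gamma$ to the nearest symbol fails with probability at most $2e^{-c\gamma}$, for some $c>0$. Choose $\Gamma$ such that $8e^{-c\gamma}\le\delta/(2\gamma)$ for all $\gamma\ge\Gamma$. The recursion (3) passes $\Gamma$ in finitely many steps.

Follow the first policy until $\Gamma$, and announce the nearest symbol there. At the times $2^j\Gamma$, fire only if that symbol has changed. This policy is feasible for every $D$, and its expected number of firings after $\Gamma$ is at most $4\sum_{j\ge0}e^{-c2^j\Gamma}$. □

## IV. Analysis Near the Recovery Threshold

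### A. A Formula for the Cost

The *slack*
$$\Delta(\gamma)=\beta_\delta(\gamma)-m(\gamma)$$
is the mean square distance allowed between the neuron's posterior mean and its public estimate.

Fix $D$. Call $\delta_*$ *critical* if, at $\delta=\delta_*$, the slack is nonnegative on $(0,\gamma_D]$, positive at $\gamma_D$, and zero somewhere in $(0,\gamma_D)$. At such a ratio AMP stalls before reaching $D$. For example, if $\sigma=0$ and $X$ is finite-valued, then $\delta_*=\max_\gamma\gamma m(\gamma)$ is critical for all small $D$.

*Theorem 2:* If $\delta_*$ is critical, then as $\delta\downarrow\delta_*$,
$$\Psi(\delta,D)\sim\frac16\int_0^{\gamma_D}\frac{m(\gamma)^2}{\Delta(\gamma)}\,d\gamma .\tag{5}$$
If $\sigma=0$, then
$$\Psi(\delta,D)\sim\frac{\delta}{6}\,t_{\rm AMP}.\tag{6}$$
If $\sigma>0$ and the critical slack has a single zero $\gamma_*$ in $(0,\gamma_D)$, then (6) holds with an extra factor $(1-\sigma^2\gamma_*)^2$ on the right.

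*Proof:* See Appendix B. □

By (6), noiseless recovery near the threshold takes $M/6$ spikes per AMP iteration, whatever the signal law. AMP with dense products pays $N$ per iteration, so event-driven operation saves a factor $6N/M$ in this limit. Theorem 1(b) rules out any larger saving within the model. Here $N\to\infty$ is taken before $\delta\downarrow\delta_*$.

For a single zero with $\Delta''(\gamma_*)>0$, expanding the slack to second order in (5) gives
$$\Psi(\delta,D)\sim\frac\pi6\sqrt{\frac{2\delta_*\,m(\gamma_*)^3}{\Delta''(\gamma_*)\,(\delta-\delta_*)}} .$$

### B. The Optimal Neuron

The policy that attains (5) is an integrate-and-fire rule. Its potential integrates $dY$, and it fires and resets at $\pm h$. Apart from a cap and a small safety margin, the threshold is periodically reset to
$$h=\sqrt{\frac{6\,\Delta(\gamma)}{m(\gamma)\,V(Y_\gamma,\gamma)}} .$$
Uncertain neurons thus fire often and confident neurons rarely. In the network, each neuron obtains $Y$ by filtering its currents, and conveys its forecast through the tick in which it fires.

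The forecasts correspond to a non-convex penalty, in agreement with the design of [1]. At a noiseless critical zero, $\Delta=\Delta'=0$ gives $\mathbb E(\gamma V)^2=\mathbb E(\gamma V)$. Since $V$ is positive and not constant, $\gamma V>1$ somewhere. The map $u\mapsto\eta(\gamma u,\gamma)$ is the proximal map of a penalty [25]. Its slope exceeds one somewhere, so that penalty cannot be convex.

## V. Conclusion

For Gaussian dictionaries and known bounded i.i.d. signal laws, the spike cost of SR in the model of Section II is the value of the one-neuron problem (4). Local spiking networks attain it, and centralized decoders with at most $N^{1/6}$ ticks cannot improve on it.

The count excludes the computation of $\mathbf b$ and the work inside each neuron. The number of ticks of a nearly optimal network is independent of $N$ but may be large. Weights trained for a particular dictionary lie outside the model.

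## Appendix A: Proof of Theorem 1

Lemma 1 rewrites the currents as outputs of scalar Gaussian channels, which leads to part (a). Lemma 2 extracts a one-neuron rule from a centralized decoder, which leads to part (b). Throughout,
$$D_t=\frac1N\operatorname{dist}\big(\mathbf x,\operatorname{span}(\mathbf f_1,\dots,\mathbf f_t)\big)^2 .$$

*Lemma 1:* Let $T\le N^{1/6}$. On an enlarged probability space there are standard Gaussian vectors $\boldsymbol\xi_0,\dots,\boldsymbol\xi_T$, independent of each other and of $(\mathbf x,\omega,\boldsymbol\zeta)$, such that whenever $D_t>0$,
$$\boldsymbol\mu_t=\sum_{r=0}^tA_{tr}\mathbf y_r+\sum_{r=1}^tH_{tr}\mathbf f_r+N^{-p}\boldsymbol\zeta_t,\qquad \mathbf y_r=\alpha_r\mathbf x+\boldsymbol\xi_r .\tag{7}$$
The scalars $\alpha_t,A_{tr},H_{tr}$ are determined before $\boldsymbol\zeta_t$ is drawn. Uniformly over these $t$,
$$\gamma_t:=\sum_{r=0}^t\alpha_r^2=\frac{1+o_P(1)}{\sigma^2+D_t/\delta'} .\tag{8}$$

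*Proof:* The matrix $\mathbf G=[\sqrt M\,\mathbf\Phi,\ \mathbf e]$ is standard Gaussian. Put $\mathbf v_0=(\mathbf x,\sigma\sqrt M)$ and $\mathbf v_t=(\mathbf f_t,0)$. The noise-free part of $\boldsymbol\mu_t$ consists of the first $N$ entries of $\mathbf G^T\mathbf G\mathbf v_t/M$.

Call a tick *new* if $\mathbf v_t$ is outside the span of its predecessors, and let $\mathbf q_t$ be the corresponding Gram–Schmidt unit vector. If tick $r$ is not new, set $\alpha_r=A_{tr}=H_{tr}=0$ for all $t$ and draw $\boldsymbol\xi_r$ independently. Sums below run over new ticks.

We expose $\mathbf G$ in stages. Before tick $t$, we know orthonormal vectors $\mathbf u_r$ and the vectors $\mathbf z_r=\mathbf G^T\mathbf u_r$ for new $r<t$, with $\mathbf G\mathbf q_r\in\operatorname{span}(\mathbf u_j:j\le r)$. Given the history, the compression of $\mathbf G$ to the orthogonal complements of the $\mathbf u_r$ and the $\mathbf q_r$ is standard Gaussian.

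At a new tick, $\mathbf q_t$ is determined by the history. Expose the component of $\mathbf G\mathbf q_t$ orthogonal to the earlier $\mathbf u_r$, and write it as $\chi_t\mathbf u_t$ with $\chi_t>0$ and $\|\mathbf u_t\|=1$. Then $\chi_t^2$ is chi-square with between $M-T$ and $M$ degrees of freedom.

Next expose $\mathbf z_t$. It equals $\chi_t\mathbf q_t$ plus a standard Gaussian vector orthogonal to all $\mathbf q_r$, $r\le t$. Complete that vector by independent Gaussians along those $\mathbf q_r$ to a standard Gaussian $\bar{\boldsymbol\xi}_t$. The remaining block of $\mathbf G$ is again standard Gaussian, and
$$\mathbf z_t=\bar{\boldsymbol\xi}_t+\sum_{r\le t}L_{tr}\mathbf q_r,\qquad L_{tr}=\chi_t1_{r=t}-\langle\bar{\boldsymbol\xi}_t,\mathbf q_r\rangle .\tag{9}$$
These inner products are standard Gaussian, and $\mathbb E(\chi_t-\sqrt M)^2=O(1)$. Hence the lower triangular matrix $\mathbf L$ satisfies $\|\mathbf L-\sqrt M\,\mathbf I\|_F=O_P(T+1)$.

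Since $\mathbf G\mathbf v_t\in\operatorname{span}(\mathbf u_r:r\le t)$, we have
$$\frac1M\mathbf G^T\mathbf G\mathbf v_t=\sum_{r\le t}A_{tr}\mathbf z_r,\qquad A_{tr}=\frac{\langle\mathbf z_r,\mathbf v_t\rangle}M .\tag{10}$$
Expand the $\mathbf q_r$ of (9) in the new $\mathbf v_j$. Let $\alpha_t$ be the resulting coefficient of $\mathbf v_0$, and let $\boldsymbol\xi_t$ be the first $N$ entries of $\bar{\boldsymbol\xi}_t$. Substitution in (10) gives (7).

Finally, let $\ell$ be the linear functional on $\operatorname{span}(\mathbf v_0,\dots,\mathbf v_t)$ that is one at $\mathbf v_0$ and zero at the other $\mathbf v_j$. Its norm is the reciprocal of the distance from $\mathbf v_0$ to the span of the others. Therefore
$$\sum_{r\le t}\ell(\mathbf q_r)^2=\frac1{ND_t+\sigma^2M}.$$
Since $\alpha_r=\sum_{j\le r}L_{rj}\ell(\mathbf q_j)$, the bound on $\mathbf L$ gives (8). □

*Proof of Theorem 1(a):* Take a feasible policy for $(\delta,D)$ with cost below $R$. Choose $\varepsilon>0$ with
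$$3\varepsilon\le\min\{(\delta'/\delta-1)D,\ D'-D\}.$$
Choose a grid $0<g_0<\dots<g_J=\gamma_D$ with $g_0<1/(\sigma^2+1/\delta')$, fine enough that
$$\beta_\delta(g_j)+2\varepsilon\le\beta_{\delta'}(g_{j+1})\qquad(j<J).\tag{11}$$
This is possible because $\beta_{\delta'}\ge\beta_\delta+3\varepsilon$ on $(0,\gamma_D]$.

*Step 1: Binary spikes.* Evaluate the forecast in force at time $g_j$ at all grid points. Clip the values to $[-1,1]$ and round them to a fine finite set containing zero. Call the resulting vector $w_j$, and put $w_{-1}=0$.

Stage $j$ has one tick for each possible nonzero difference $d$ of two such vectors. The *ideal spike* at tick $(j,d)$ is the indicator of $w_j-w_{j-1}=d$. The total number $T$ of ticks is finite, and there are no more ideal spikes than firings of the policy.

Weight each tick $(j',d)$ with $j'\le j$ by the $j$th entry of $d$. The weighted sum of ideal spikes is the $j$th entry of $w_j$. For fine enough rounding, its mean square error is at most $\beta_\delta(g_j)+\varepsilon$.

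Choose $\varepsilon'\in(0,1)$ so small that altering each ideal spike with probability at most $\varepsilon'$ keeps the cost below $R$ and each of these errors below $\beta_\delta(g_j)+2\varepsilon$.

*Step 2: The limiting neuron.* We define binary variables $F_1,\dots,F_T$ recursively. Given $F_1,\dots,F_t$, let $d_t$ be the squared $L^2$ distance from $X$ to their span, and put $\bar\gamma_t=1/(\sigma^2+d_t/\delta')$.

Let $\bar\alpha_t$ be the coefficient produced by Lemma 1 when $M/N$ is replaced by $\delta'$, $\mathbf L$ by $\sqrt M\,\mathbf I$, and the empirical second moments of $(\mathbf x,\mathbf f_1,\dots,\mathbf f_t)$ by those of $(X,F_1,\dots,F_t)$. Then $\sum_{r\le t}\bar\alpha_r^2=\bar\gamma_t$.

Set $y_t=\bar\alpha_tX+\xi_t$, with a fresh standard Gaussian $\xi_t$. Use $\bar\alpha_ty_t$ as the next increment of $Y$, and interpolate by an independent Brownian bridge. This builds $Y$ on $[0,\bar\gamma_t]$, with the correct law, from $y_0,\dots,y_t$ and a seed.

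Suppose tick $t+1$ belongs to stage $j$. Then $\bar\gamma_t\ge g_j$. For $j=0$ this follows from the choice of $g_0$, and otherwise from (11) and the error bound for stage $j-1$. The ideal spike is therefore the indicator of a Borel set of values of $(y_0,\dots,y_t)$ and the seed, which we encode as a uniform variable on $[0,1]$.

Replace that set by a finite union of boxes, changing the indicator with probability at most $\varepsilon'/2$. Then flip the result with independent probability $\varepsilon'/2$. This defines $F_{t+1}$. The flips make the second-moment matrix of $(X,F_1,\dots,F_{t+1})$ positive definite, so the recursion is well defined.

*Step 3: The network.* Give neuron $i$ a copy of the limiting neuron driven by $x_i$, the $\xi_{r,i}$ and its own seed. These copies are i.i.d. We define the actual firing rules, and show by induction that all but $o_P(N)$ neurons emit the same spikes as their copies.

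Suppose this holds through tick $t$. By the law of large numbers, the normalized inner products among $\mathbf x$, $\mathbf f_1,\dots,\mathbf f_t$ and $\boldsymbol\xi_0,\dots,\boldsymbol\xi_t$ converge. By (9), (10) and positive definiteness, the coefficients in (7) converge to constants, with $\alpha_r\to\bar\alpha_r$. Each diagonal coefficient $A_{rr}=\chi_r\langle\mathbf q_r,\mathbf v_r\rangle/M$ has a positive limit.

Each neuron solves its own triangular system (7) for $y_0,\dots,y_t$, using the limiting coefficients and ignoring the reading noise. It then applies the rule for $F_{t+1}$. Its solution differs from its copy's inputs by $o_P(1)$ in empirical mean square. The boundaries of the boxes have probability zero, so only $o_P(N)$ decisions differ. This completes the induction.

The cost and error converge to those of the limiting neuron. They are below $R$ and below $D+2\varepsilon<D'$, respectively. □

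*Lemma 2:* Under a law $Q$, let $O_0,\dots,O_n\in\mathbb R^N$ have i.i.d. rows $O^i=(O_{0,i},\dots,O_{n,i})$. Let $\mathbf f_t\in\mathbb Z^N$ be a function of $O_0,\dots,O_{t-1}$ for $1\le t\le n$, and let $E$ be an event determined by $O$ with $Q(E)>0$. Draw $O$ from $P=Q(\cdot\mid E)$, and draw $i$ uniformly.

Then the law of $(O^i,f^i)$ is within total variation distance
$$\sqrt{\frac{\log(1/Q(E))}{2N}}$$
of the law of a pair $(O',f')$ with two properties. The row $O'$ has its original $Q$-law, and each $f'_t$ depends only on $O'_0,\dots,O'_{t-1}$ and an independent seed.

*Proof:* Let $P_i$ be the law of $(O^i,f^i)$ under $P$. Define $Q_i$ by giving $O^i$ its original law and drawing each $f^i_t$ from the kernel $P(f^i_t\mid O^i_{<t},f^i_{<t})$ with fresh randomness. Apply the chain rule in the order $O^i_0,f^i_1,O^i_1,\dots,f^i_n,O^i_n$. The kernels for $f^i$ cancel, leaving
$$\begin{aligned}\mathrm{KL}(P_i\|Q_i)&=\sum_t\mathbb E_P\,\mathrm{KL}\big(P(O^i_t\mid O^i_{<t},f^i_{\le t})\,\big\|\,Q(O^i_t\mid O^i_{<t})\big)\\&\le\sum_t\mathbb E_P\,\mathrm{KL}\big(P(O^i_t\mid O_{<t})\,\big\|\,Q(O^i_t\mid O^i_{<t})\big).\end{aligned}$$
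The inequality is convexity, since $f^i_{\le t}$ is a function of $O_{<t}$.

The law $Q(O_t\mid O_{<t})$ is a product over $i$, and divergence from a product dominates the sum of the marginal divergences. Hence
$$\sum_i\mathrm{KL}(P_i\|Q_i)\le\mathrm{KL}(P\|Q)=\log(1/Q(E)).$$
Apply Pinsker's inequality, average over $i$, and include $i$ in the seed. □

*Proof of Theorem 1(b):* By adding silent ticks, assume $T=\lfloor N^{1/6}\rfloor$. Suppose the success probability stays above a positive constant along a subsequence. On success, let $n$ be the first tick with $D_n\le D'$. For $t\le n$, let $c_{tr}$ be the least-squares coefficients of $\mathbf x$ on $\mathbf f_1,\dots,\mathbf f_t$, omitting vectors that lie in the span of earlier ones.

*Step 1: Rounding the coefficients.* Outside an event of probability $o(1)$, we have $\|\mathbf G\|\le N$ and $\|\boldsymbol\xi_t\|\le N$ for all $t$, and (8) holds. For $t<n$, the $\alpha_t$ are then bounded. By (10) and (7), the $A_{tr}$ and the vectors $\sum_rH_{tr}\mathbf f_r$ have size $N^{O(1)}$.

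Linearly independent integer vectors have Gram determinant at least one. The matrix of retained $\mathbf f_r$ thus has least singular value at least $N^{-O(T)}$. Hence all $H_{tr}$ and $c_{tr}$ have size at most $N^{O(T)}$.

Round all these coefficients to multiples of $N^{-K}$, for a large constant $K$. The rounded list $\theta=(n,\alpha,A,H,c)$ lies in a deterministic set of size $\exp(O(T^3\log N))$.

For $t<n$, absorb the rounding error of (7) into $\boldsymbol\zeta_t$, provided the required shift has norm at most $1/N$. Otherwise leave $\boldsymbol\zeta_t$ unchanged. Call the result $\boldsymbol\zeta'_t$. For large $K$, every required shift is this small on the event above.

Each shift, and the condition $t<n$, is determined before $\boldsymbol\zeta_t$ is drawn. By the chain rule, the law of $(\mathbf x,\omega,\boldsymbol\xi,\boldsymbol\zeta')$ has divergence at most $(T+1)/(2N^2)$ from the product law $Q$ of $(\mathbf x,\omega,\boldsymbol\xi,\boldsymbol\zeta)$.

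*Step 2: Fixing the coefficients.* For a deterministic $\theta$, run the decoder through tick $n$ on the artificial currents (7), and put $\gamma_t=\sum_{r\le t}\alpha_r^2$. Let $\hat{\mathbf x}_t$ be $\sum_{r\le t}c_{tr}\mathbf f_r$, clipped to $[-1,1]^N$. Set
$$\varepsilon=\tfrac12\min\{(\delta/\delta'-1)D',\ D-D'\}.$$
Let $E_\theta$ be the event that this run has cost at most $R$ and
$$\frac{\|\mathbf x-\hat{\mathbf x}_t\|^2}N\le\beta_\delta(\gamma_t)-\varepsilon\quad(t<n),\qquad \frac{\|\mathbf x-\hat{\mathbf x}_n\|^2}N\le D-\varepsilon.\tag{12}$$

Up to probability $o(1)$, a successful true run coincides with the artificial run for its own rounded $\theta$, driven by $\boldsymbol\zeta'$. It also satisfies (12). Indeed, for $t<n$ we have $D_t>D'$, and (8) gives $\beta_\delta(\gamma_t)=(\delta/\delta')D_t+o(1)$.

Thus $Q(\bigcup_\theta E_\theta)$ stays bounded away from zero, and some $\theta$ has
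$$Q(E_\theta)\ge\exp(-O(T^3\log N)).$$
Fix that $\theta$. Also fix values of $(\omega,\boldsymbol\zeta)$ for which the conditional probability of $E_\theta$ is at least as large.

*Step 3: Extracting a policy.* Now $\mathbf f_t$ is a function of $\mathbf y_0,\dots,\mathbf y_{t-1}$. Apply Lemma 2 to $O=(\mathbf y_0,\dots,\mathbf y_{n-1},\mathbf x)$. The total variation distance is $\rho=O(\sqrt{T^3\log N/N})$, and $T\rho\to0$.

A row contains at most $T$ nonzero messages, and each squared error is at most four. The resulting scalar rule therefore sends at most $R+o(1)$ nonzero messages in expectation. For large $N$, its mean square errors are at most $\beta_\delta(\gamma_t)$ for $t<n$, and at most $D$ for $t=n$.

Put $\gamma_{-1}=0$ and $\gamma_n=\infty$. Realize the scalar observations as $(Y_{\gamma_t}-Y_{\gamma_{t-1}})/\alpha_t$, using the seed when $\alpha_t=0$. If $f'_j\ne0$, fire at time $\gamma_{j-1}$. Announce the forecast that equals the clipped value of $\sum_{r\le j}c_{tr}f'_r$ on $[\gamma_{t-1},\gamma_t)$, for each $t\ge j$.

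On $[\gamma_{t-1},\gamma_t)$ the public estimate is then the $t$th scalar estimate. Since $\beta_\delta$ is decreasing and is at least $D$ on $(0,\gamma_D]$, the policy is feasible. Hence $\Psi(\delta,D)\le R+o(1)$, a contradiction. □

## Appendix B: Proof of Theorem 2

We first show that a moving forecast does not help to track Brownian motion. We then apply this on short blocks to obtain matching bounds on $\Psi$, and finally count the iterations of AMP.

*Lemma 3:* Let $\tau$ be a bounded stopping time in a filtration for which $B$ is a Brownian motion. For $h>0$, put $k(u)=h^2/3-\min(u^2,h^2)$. For every deterministic measurable function $c$,
$$\mathbb E\int_0^\tau k(B_t-c(t))\,dt\le h^4/6 .$$

*Proof:* The function $U(u)=(h^2-u^2)_+^2/6$ is nonnegative, has a Lipschitz derivative, and satisfies $U''/2+k\le0$ almost everywhere. Itô's formula proves the claim for $c=0$.

Since $k$ is bounded and Lipschitz, we may take $c$ continuous and discretize time with a mesh $s\to0$. The discrete stopping problem has value functions
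$$U_j=\big(s\,k(\cdot-c(js))+\varphi_s*U_{j+1}\big)_+,$$
with terminal value zero, where $\varphi_s$ is the $\mathcal N(0,s)$ density. They are continuous and compactly supported. Let $U_j^0$ be the value functions for $c=0$, which are even and nonincreasing on $[0,\infty)$.

For a set $E$ of finite measure, let $E^*$ be the centered interval of the same length. We claim that
$$\int_EU_j\le\int_{E^*}U_j^0\quad\text{for all }E.\tag{13}$$
Riesz's inequality [26, Thm. 3.7] states that $\int f_1(f_2*f_3)$ does not decrease when three nonnegative functions vanishing at infinity are replaced by their symmetric decreasing rearrangements. Assuming (13) for $j+1$, it gives
$$\int_E\varphi_s*U_{j+1}\le\int(\varphi_s*1_{E^*})\,U_{j+1}^*\le\int_{E^*}\varphi_s*U_{j+1}^0 .$$
The second step writes $\varphi_s*1_{E^*}$ as a mixture of indicators of centered intervals. Also $\int_Ek(\cdot-c(js))\le\int_{E^*}k$. Applying both bounds to $E\cap\{U_j>0\}$ proves (13) for $j$.

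Shrinking $E$ to the origin gives $U_0(0)\le U_0^0(0)$. The right side is at most $h^4/6+o(1)$ by the case $c=0$. □

*Blocks.* Let $I$ be the integral in (5). The critical slack vanishes at least quadratically at an interior zero, so $I\to\infty$. Choose an interval $[a,b]\subset(0,\gamma_D)$ that contains all critical zeros in its interior.

Below, constants depend only on the signal law, $\sigma$, $D$ and $\delta_*$. On a neighborhood of $[a,b]$, the slack is nonnegative and has bounded second derivative. Taylor's formula, with a step that is a small multiple of $\sqrt\Delta$, gives
$$|\Delta'|=O(\sqrt\Delta)\quad\text{on }[a,b].\tag{14}$$

Fix a small $r>0$. Starting at $g_0=a$, form blocks $[g_j,g_{j+1})$ of length $l_j=r^4\sqrt{\Delta(g_j)}$ for as long as they fit in $[a,b]$. Write $\Delta_j=\Delta(g_j)$, $m_j=m(g_j)$ and $V_j=V(Y_{g_j},g_j)$. On each block, $\Delta$ and $m$ vary by a factor $1+O(r)$. Off the blocks, $\Delta$ is bounded below. Hence
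$$\sum_j\frac{l_jm_j^2}{\Delta_j}=(1+O(r))I+O(1).\tag{15}$$
By Cauchy–Schwarz, the number of blocks is $O(r^{-4}\int_a^b\Delta^{-1/2})=O(r^{-4}\sqrt I)$, which is $o(I)$ for fixed $r$.

The posterior is the prior tilted by $e^{yx-\gamma x^2/2}$, with $|x|\le1$. Since a variance is the minimum of $\mathbb E(X-c)^2$ over $c$, comparing posterior densities gives
$$\Big|\log\frac{V(y',\gamma')}{V(y,\gamma)}\Big|\le2|y'-y|+\frac{|\gamma'-\gamma|}2 .\tag{16}$$
Finally, put $e_\gamma=\eta(Y_\gamma,\gamma)-C_\gamma$. By orthogonality, the constraint in (4) is equivalent to $\mathbb Ee_\gamma^2\le\Delta(\gamma)$.

*Lower bound.* Take a feasible policy of finite cost, and let $n_j$ be its number of firings in block $j$. Let $y(\gamma)$ be the point of $[Y_{g_j}-r,Y_{g_j}+r]$ that minimizes $|\eta(y,\gamma)-C_\gamma|$. If $Y_\gamma$ lies in this interval, monotonicity of $\eta$ and (16) give
$$|e_\gamma|\ge(1-O(r))\,V_j\,|Y_\gamma-y(\gamma)| .$$
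Given $\mathcal F_{g_j}$, the probability that $Y_\gamma$ lies outside the interval is at most $2l_j/r^2=O(r^2)$.

The firings cut the block into at most $1+n_j$ pieces. Given $X$ and the history at the start of a piece, $Y_\gamma-y(\gamma)$ on that piece is a Brownian motion minus a known function. Apply Lemma 3 to each piece, with $h^2=6\Delta_j/(m_jV_j)$. Writing $\mathbb E_j$ for expectation given $\mathcal F_{g_j}$, we obtain
$$\frac{h^4}6(1+\mathbb E_jn_j)\ge(1-O(r))\frac{h^2l_j}3-\frac{1+O(r)}{V_j^2}\,\mathbb E_j\int_{g_j}^{g_{j+1}}e_\gamma^2\,d\gamma .$$
Multiply by $6/h^4$ and take expectations. Since $\mathbb EV_j=m_j$ and $\mathbb Ee_\gamma^2\le(1+O(r))\Delta_j$,
$$1+\mathbb En_j\ge\Big(\frac13-\frac16-O(r)\Big)\frac{l_jm_j^2}{\Delta_j}.$$
Summing and using (15) gives $\Psi\ge(1/6-O(r))I-o(I)$.

*Upper bound.* Off the blocks, fire at a bounded number of closely spaced deterministic times and announce the posterior mean. This meets the constraint because $|m'|\le1$ and $\Delta$ is bounded below there.

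On block $j$, use the threshold
$$h^2=\min\Big\{(1-Kr)\frac{6\Delta_j}{m_jV_j},\ r^2\Big\},$$
where $K$ is a large constant and $r<1/(2K)$. Keep a reference level $y$ and the potential $\nu=Y_\gamma-y$. Fire at $g_j$, using the seed to choose $y$ so that $\nu$ has density $(h-|u|)_+/h^2$. Afterwards, fire and reset $y=Y_\gamma$ whenever $|\nu|=h$. Each firing announces the forecast $\eta(y,\cdot)$.

This triangular density is proportional to the Green function of $(-h,h)$ from the origin. It is therefore invariant for driftless Brownian motion restarted at zero on exit, and its variance is $h^2/6$. A drift of size at most one changes the law of the increments on the block by $O(\sqrt{l_j})$ in total variation. Thus $\mathbb E_j\nu^2\le(1+O(r))h^2/6$ at every time in the block.

By (16),
$$e_\gamma^2\le V_j^2\,\nu^2\exp\big(4|Y_\gamma-Y_{g_j}|+4r+l_j\big).$$
The exponential is at least one and has conditional mean $1+O(r)$. Since also $\nu^2\le h^2$,
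$$\mathbb Ee_\gamma^2\le(1+O(r))\,\frac{\mathbb E[V_j^2h^2]}6\le(1+O(r))(1-Kr)\Delta_j\le\Delta(\gamma)$$
for large enough $K$. The policy is therefore feasible.

Each firing after the first lowers $\nu^2$ by $h^2$. Between firings, $d(\nu^2)=2\nu\,dY+d\gamma$. Taking expectations gives
$$\mathbb E_jn_j\le2+\frac{(1+2r)\,l_j}{h^2}.$$
Bound $1/h^2$ by the sum of its two possible values, and sum over the blocks. By (15), $\Psi\le(1/6+O(r))I+o(I)$. Letting $\delta\downarrow\delta_*$ and then $r\to0$ in both bounds proves (5).

*Iterations of AMP.* Put
$$J=\int_0^{\gamma_D}\frac{\delta}{\gamma^2\Delta(\gamma)}\,d\gamma ,$$
which also tends to infinity. The part of $J$ below $\gamma^{(0)}$ is $O(1)$. The $t_{\rm AMP}$ steps of (3) cover the remaining range, and each satisfies
$$\int_{\gamma^{(t)}}^{\gamma^{(t+1)}}\frac\delta{\gamma^2}\,d\gamma=\Delta(\gamma^{(t)}).$$
Fix a small $c>0$. A step with $\Delta(\gamma^{(t)})\le c$ has length $O(\Delta(\gamma^{(t)}))$, so by (14) it contributes $1+O(\sqrt c)$ to $J$.

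There are $O(1/c)$ other steps. Within any step,
$$\Delta(\gamma)=\big[\beta_\delta(\gamma)-\beta_\delta(\gamma^{(t+1)})\big]+\big[m(\gamma^{(t)})-m(\gamma)\big].$$
Both $-\beta_\delta'$ and $-m'$ are bounded below on $[\gamma^{(0)},\gamma_D]$. Hence $\Delta$ is at least a constant times the length of the step, truncated at $\gamma_D$, and each such step contributes $O(1)$ to $J$. Letting $c\to0$ shows that $t_{\rm AMP}\sim J$.

The integrands of $I$ and $J$ have ratio $\gamma^2m^2/\delta$, and both integrals stay bounded away from the critical zeros. At a critical zero $\gamma$, this ratio equals $\delta_*(1-\sigma^2\gamma)^2$. Together with (5), this proves (6) and its noisy form. □
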